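# Loss of Contraction Below the Edge of Chaos in Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks with independent Gaussian couplings become chaotic when the disorder $\sigma$ exceeds $1$. For $\sigma<1$ they have been argued to be contracting on the whole phase space. We show that contraction is lost well before the transition, and we measure how much of it survives. All statements hold with probability tending to one as the size $n\to\infty$. For $\sigma\le0.78$ there is exactly one equilibrium for every constant input. For $\sigma\ge0.83$ some input, chosen according to the couplings, creates at least three. At $\sigma=1-\varepsilon$, letting $\varepsilon\to0$ after $n\to\infty$, the smallest fraction of neurons whose removal destabilizes the rest state is asymptotic to $\frac{8\sqrt6}{27}\,\varepsilon^{3/2}/\log(1/\varepsilon)$. For the tanh network, this is also the squared radius per neuron of the largest centered ball on which all Jacobians are stable. The maximal number of unstable directions stays bounded in $n$ for $\sigma<1$, but is at least $(1-o(1))\log(1/\varepsilon)/(4\varepsilon)$.

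---

A neuron that saturates stops transmitting small signals, and so does a neuron lost to a lesion. Both events lower the average gain of a network, and one expects them to make it more stable. For symmetric connections this is a theorem, since by interlacing the deletion of neurons cannot raise the top eigenvalue. Synaptic connections are not symmetric, however, and the set of saturated neurons need not be independent of them.

The standard setting for such questions is the random network [1]

$$\dot x_i=-x_i+\sum_{j=1}^nJ_{ij}S(x_j)+b_i ,\tag{1}$$

where the $J_{ij}$ are independent $\mathcal N(0,\sigma^2/n)$ variables and $b\in\mathbb R^n$ is a constant input. Throughout, $S$ is a bounded odd $C^1$ function with $0\le S'\le S'(0)=1$. The Jacobian at $x$ is $-I+JD$ with $D=\mathrm{diag}(S'(x_i))$. These matrices $D$ lie in the set $\mathcal D$ of diagonal matrices with entries in $[0,1]$, and every element of $\mathcal D$ with positive diagonal occurs. We call a Jacobian *stable* if all its eigenvalues have negative real part.

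For $b=0$, Wainrib and Touboul [2] related the transition at $\sigma=1$ to an explosion of the number of equilibria. The supercritical half of their analysis has since been revisited. The rate of the explosion was corrected by Stubenrauch et al. [3] and established rigorously by Touboul [4], who also proves that equilibria at macroscopic distance from the origin are exponentially unlikely for $\sigma<1$. The subcritical half of [2] asserts more: for $\sigma<1$ the Jacobian should be stable at *every* point, and the dynamics globally contracting. This is deduced from the spectrum of $JD$ for a fixed $D$ [5], and a similar route has recently been followed for partially symmetric couplings [6]. But the phase space contains exponentially many different $D$, some of them adapted to $J$.

The classical guarantee valid for all $D$ is diagonal stability [7]. In the Euclidean norm it covers $\sigma<1/\sqrt2$, where $J+J^T<2I$. Uniqueness of the equilibrium for all inputs is governed by the signs of the principal minors of $I-J$, as in the theorem of Gale and Nikaido [8]. Extreme eigenvalues of principal submatrices have been studied for symmetric ensembles [9], but we know of no corresponding result for non-symmetric ones.

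In this Letter we determine how far the subcritical picture of [2] holds uniformly over phase space. We first locate the loss of uniqueness within a narrow window of $\sigma$. We then find the sharp size of the smallest destabilizing lesion near criticality, and finally count the unstable directions.

We write $\mathrm{tr}=\frac1n\mathrm{Tr}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed. We use the following known facts.

(i) Let $\mathsf j$ be a circular element of variance $\sigma^2$ in a $C^*$-algebra with faithful trace $\tau$. Its spectral radius is $\sigma$, and $\tau(\mathsf j^{*a}\mathsf j^{a'})=\sigma^{2a}\mathbf 1_{a=a'}$. For every noncommutative polynomial $f$, the normalized trace and the norm of $f(J,J^T)$ converge in probability to those of $f(\mathsf j,\mathsf j^*)$ [10]. Moreover $(J,J^T)$ is asymptotically free from deterministic projections [11].

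(ii) For $|z|>\sigma$, the bottom of the spectrum of $|z-\mathsf j|$ is [12]

$$s(|z|)=\sigma\sqrt{\frac{(\rho-3)^3}{8(\rho-1)}},\qquad \rho=\sqrt{1+8|z|^2/\sigma^2}.\tag{2}$$

By (i), this is the limit of the least singular value of $z-J$. The function $s$ is strictly increasing, and when $t>\sigma$ both tend to $1$ (see also [13]),

$$s(t)\sim\sqrt{32/27}\,(t-\sigma)^{3/2}.\tag{3}$$

(iii) Let $\sigma\le1$. By Gaussian isoperimetry [14], $J$ is within Frobenius distance $t$ of any given set of probability at least $1/2$, except with probability $e^{-nt^2/2}$.

We begin with what is true for a fixed $D$.

**Lemma 1.** *For $\sigma<1$ there is an integer $N$ such that $\sup_{D\in\mathcal D}\mathbb P(\|(JD)^N\|>1/4)\to0$.*

Choose $N$ with $\|\mathsf j^N\|<1/10$. By (i) and (iii), $\|J^N\|\le1/8$ outside an event of exponentially small probability. Let $q=\lceil\log n\rceil$. Since $\mathbb E\|J\|^{4Nq}\le C^q$, we get $\mathbb E\|J^N\|^{2q}\le2\cdot8^{-2q}$ for large $n$. The quantity $\mathbb E\,\mathrm{Tr}\big([(JD)^N((JD)^N)^T]^q\big)$ is a polynomial in the entries of $D$ with nonnegative coefficients, so it is largest at $D=I$. Markov's inequality then bounds the probability by $2n4^{-q}\to0$. ∎

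Thus for deterministic $D$ the spectrum of $JD$ lies w.h.p. inside the unit disc. The Neumann series of $(z-JD)^{-1}$ converges geometrically on $|z|\ge1$, so limits can be taken in it term by term. The situation changes when $D$ ranges over all of $\mathcal D$.

**Theorem 1.** *If $\sigma\le0.78$, then w.h.p. no matrix $JD$ with $D\in\mathcal D$ has a real eigenvalue $\ge1$, and (1) has exactly one equilibrium for every $b$. If $\sigma\ge0.83$, then w.h.p. the Jacobian has a positive eigenvalue at some point, and there is an input $b$, depending on $J$, for which (1) has at least three equilibria.*

In the second case the flow is not contracting in any norm, whatever the input.

We prove the first statement by Gaussian comparison. Put $G=J/\sigma$ and $\lambda=1.28<1/\sigma$. If $JDx=\mu x$ with $\mu\ge1$ and $x\neq0$, then $y=Dx$ is nonzero and $y_i(Jy)_i\ge y_i^2$ for all $i$. After normalizing $y$, and on the event $\|G\|\le3$, the pair $(y,Gy)$ therefore belongs to

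$$\mathcal K=\{(y,v):\ |y|=1,\ |v|\le3,\ y_i\text{ lies between }0\text{ and }v_i/\lambda\text{ for all }i\}.$$

Gordon's min–max inequality [15], in the direction that requires no convexity, gives

$$\mathbb P\Big(\min_{\mathcal K}|Gy-v|<t\Big)\le2\,\mathbb P\Big(\min_{\mathcal K}\big(|g-v|-h\cdot y\big)\le t\Big),\tag{4}$$

where $g,h$ are independent $\mathcal N(0,I/n)$ vectors. Let $\varrho=|g-v|$. On $\mathcal K$ we have $\lambda\le y\cdot v\le|g|+\varrho$, so w.h.p. $\varrho\ge0.27$.

Take $a>0$ and $a'\ge0$ with $\Theta=a\lambda^2-a'>0$. The expression $2h_iy_i-a(v_i-g_i)^2+a'y_i^2$ is convex in $y_i$. At $y_i=0$ it is nonpositive, and at $y_i=v_i/\lambda$ it is at most

$$Q(g_i,h_i)=\max_t\big[2h_it-a(\lambda t-g_i)^2+a't^2\big]=\frac{(h_i+a\lambda g_i)^2}{\Theta}-ag_i^2 .$$

Summing over $i$ and using the law of large numbers, we obtain, uniformly on $\mathcal K$,

$$2(h\cdot y-\varrho)\le a\varrho^2-2\varrho+M-a'+o(1),\tag{5}$$

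where $M$ is the mean of $\max(Q,0)$ at a standard Gaussian point of the plane. The form $Q$ has half-trace $\xi=(1+aa')/(2\Theta)$ and determinant $-\nu^2$, with $\nu=\sqrt{a/\Theta}$. Polar coordinates give

$$M=\xi+\tfrac2\pi\big(\nu+\xi\arctan(\xi/\nu)\big).$$

Three choices of parameters suffice:

| $a$ | $a'$ | $M-a'$ is less than | range of $\varrho$ |
|---|---|---|---|
| $3$ | $1.2$ | $0.230$ | $[0.27,\,0.5]$ |
| $1.7$ | $0.5$ | $0.568$ | $[0.5,\,0.66]$ |
| $1$ | $0$ | $0.876$ | $[0.66,\,1.3]$ |

In each row the convex quadratic in (5) is at most $-0.007$ at both ends of the range. For $\varrho>1.3$ we use $h\cdot y\le|h|$. Hence w.h.p. $\varrho-h\cdot y\ge0.003$ on $\mathcal K$, and (4) excludes the eigenvalue.

The difference of two distinct equilibria would be an eigenvector of some $JD$ with eigenvalue $1$, so there is at most one equilibrium. There is at least one, because $\Psi(x)=x-JS(x)$ is a bounded perturbation of the identity and has degree one. This proves the first statement.

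The second statement, and all our later examples, come from one construction. We select neurons according to their coordinates on a few vectors built from $J$. The selection is described by a *rule*, that is, a measurable $p:\mathbb R^{2m}\to[0,1]$ such that, for a standard Gaussian vector $\omega$,

$$\mathbb E\,p(\omega)=\alpha\in(0,1),\qquad \mathbb E[p(\omega)\,\omega\omega^T]=\mathsf B=\mathrm{diag}(\beta_1,\beta_2,\dots,\beta_1,\beta_2).$$

Necessarily $\beta_i\in(0,1)$. The gains of the selected neurons are lowered by $\gamma\in(0,1]$, and $\gamma=1$ amounts to deleting them. Let $P_B$ be the coordinate projection on a set $B$.

**Proposition.** *Let $\sigma<1$ and take a rule with $\beta_1<\beta_2$. Put $d_i=1-\gamma\beta_i$, and let $c$ and $r$ be the center and half-length of $[1/d_1,1/d_2]$. Suppose that*

$$s(c)<r.\tag{6}$$

*Then there is a random set $B$, with $|B|/n\to\alpha$ in probability, such that for $D=I-\gamma P_B$ the matrix $JD$ has w.h.p. at least $m$ eigenvalues of real part greater than $1$. If $m=1$, one can arrange that w.h.p. $\det(z_0-JD)<0$ for some fixed $z_0>1$.*

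Condition (6) says that the circle criterion of control theory [16] fails for gains in $[d_2,d_1]$. The proposition turns this failure of a sufficient condition into an actual instability. The proof builds the vectors, reduces the problem to a perturbation of finite rank, and locates the outliers by a determinant, as in [17].

*First, the vectors.* Fix $z_0>1$ with $s(z_0c)<z_0r$, and let $\|\cdot\|_2$ be the norm of $L^2(\tau)$. Consider the ratio $\|(z_0c-\mathsf j)f\|_2/\|f\|_2$ over nonzero real polynomials $f$ in $\mathsf j,\mathsf j^*$. By (ii) it comes arbitrarily close to $s(z_0c)$. At $f=1$ it exceeds $z_0c>z_0r$. It therefore equals $z_0r$ for some $f$.

Set $\mathsf x=\mathsf jf$ and $\mathsf y=z_0f$. Then $\|\mathsf x-c\mathsf y\|_2=r\|\mathsf y\|_2$, which says exactly that $\mathsf y-d_2\mathsf x$ and $d_1\mathsf x-\mathsf y$ are orthogonal. Neither is zero, since $z_0-d_i\mathsf j$ is invertible. Normalizing them gives orthonormal real polynomials $f_1,f_2$ and nonzero reals $t_1,t_2$ with

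$$\mathsf x=t_1f_1+t_2f_2,\qquad \mathsf y=d_1t_1f_1+d_2t_2f_2,\qquad \mathsf j\,\mathsf y=z_0\mathsf x.\tag{7}$$

Let $\zeta^1,\dots,\zeta^m$ be independent $\mathcal N(0,I/n)$ vectors, independent of $J$. Let $W$ be the $n\times2m$ matrix whose columns are the successive pairs $f_1(J,J^T)\zeta^a$, $f_2(J,J^T)\zeta^a$. For any matrix $Y$ of bounded norm that is independent of the $\zeta$'s,

$$\zeta^a\cdot Y\zeta^{a'}-\mathbf 1_{a=a'}\,\mathrm{tr}\,Y\to0\quad\text{in probability.}\tag{8}$$

In particular $W^TW\to I$. Put $U=W(W^TW)^{-1/2}$.

For each orthogonal $O$, the pair $(OJO^T,OU)$ has the law of $(J,U)$. So $U$ is a uniform orthonormal frame. Multiplying it on the right by the square root of an independent Wishart matrix with $n$ degrees of freedom produces a matrix with independent standard Gaussian rows $\omega^1,\dots,\omega^n$. We put each $i$ in $B$ independently with probability $p(\omega^i)$. By the law of large numbers, $|B|/n\to\alpha$ and $U^TP_BU\to\mathsf B$.

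*Second, the reduction.* Let $P$ be any orthogonal projection that depends on $J$ only through $U$. The rank of $P$ and the matrix $U^TPU$ determine the pair $(U,P)$ up to a simultaneous orthogonal transformation. Indeed they give the dimensions of the range and kernel of $P$, and the Gram matrices of $PU$ and $(I-P)U$. By the invariance of $(J,U)$, they therefore determine the conditional law of the spectrum of $J(I-\gamma P)$ given $(U,P)$. It is thus enough to treat one convenient $P$ of rank $k$ with $U^TPU=\mathsf B_n$, for arbitrary deterministic sequences $k/n\to\alpha$ and $\mathsf B_n\to\mathsf B$.

Let $\Pi$ be a deterministic coordinate projection of rank $k$, and $\Pi^\circ=\Pi-\alpha I$. By (i) and (8), $\mathsf A_n=U^T\Pi U\to\alpha I$. Define

$$U'=(\Pi U-U\mathsf A_n)(\mathsf A_n-\mathsf A_n^2)^{-1/2}=\frac{\Pi^\circ W}{\sqrt{\alpha(1-\alpha)}}+o(1).$$

The columns of $X=(U,U')$ are orthonormal. They span a space invariant under $\Pi$, on which $\Pi$ has the matrix $\mathsf P(\mathsf A_n)$, where

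$$\mathsf P(\mathsf A)=\begin{pmatrix}\mathsf A&\sqrt{\mathsf A-\mathsf A^2}\\ \sqrt{\mathsf A-\mathsf A^2}&I-\mathsf A\end{pmatrix}.$$

Hence $P=\Pi+X(\mathsf P(\mathsf B_n)-\mathsf P(\mathsf A_n))X^T$ is a projection of the required kind. With $D_0=I-\gamma\Pi$, w.h.p. for all $|z|\ge1$,

$$\frac{\det(z-J(I-\gamma P))}{\det(z-JD_0)}=\det\Big(I+\gamma\big(\mathsf P(\mathsf B_n)-\mathsf P(\mathsf A_n)\big)X^T(z-JD_0)^{-1}JX\Big).\tag{9}$$

*Third, the limit.* Write $D_0=\bar dI-\gamma\Pi^\circ$ with $\bar d=1-\gamma\alpha$, and expand the entries of $X^T(z-JD_0)^{-1}JX$ using Lemma 1. Let $\pi$ be the centered limit of $\Pi^\circ$. By (8) and cyclicity of the trace, each term containing a factor $\Pi^\circ$ converges to a multiple of

$$\tau\big(\mathsf w\,\pi\,\mathsf j^{\,i_1}\pi\cdots\mathsf j^{\,i_l}\pi\big),\qquad l\ge0,\quad i_1,\dots,i_l\ge1,$$

where $\mathsf w$ is a polynomial in $\mathsf j,\mathsf j^*$. Splitting $\mathsf w$ into its trace and its centered part gives two alternating products of centered elements. Both have zero trace, by freeness.

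Only the $(U,U)$ block survives, with $D_0$ replaced by $\bar d$. So (9) converges in probability, uniformly on $|z|\ge1$, to $F(z)^m$, where

$$F(z)=\det\big(I_2-K(z)\,\mathrm{diag}(d_1-\bar d,\,d_2-\bar d)\big),\qquad K_{ii'}(z)=\tau\big(f_i^*(z-\bar d\,\mathsf j)^{-1}\mathsf j\,f_{i'}\big).$$

By (7), $(z_0-\bar d\,\mathsf j)^{-1}\mathsf j\,(\mathsf y-\bar d\,\mathsf x)=\mathsf x$. Thus $(t_1,t_2)$ is a null vector and $F(z_0)=0$. As $F(\infty)=1$, this zero is isolated, and Rouché's theorem yields at least $m$ eigenvalues near $z_0$.

It remains to obtain the sign when $m=1$. The pairs $(\beta_1,\beta_2)$ of rules with a given $\alpha$ form a convex set. This set has $(\alpha,\alpha)$ in its interior, as one sees by adding to $p\equiv\alpha$ small bounded centered even functions of $\omega_1$ and of $\omega_2$. Since (6) is an open condition, we may move our pair slightly toward $(\alpha,\alpha)$ and assume it is interior.

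Now freeze the corresponding $f_1,f_2$. The limit of (9) is then valid for every rule. As a function of $(\beta_1,\beta_2)$, the number $F(z_0)$ is affine in each variable, hence harmonic. It vanishes at our pair and equals $1$ at $(\alpha,\alpha)$. By the minimum principle it is negative for some rule with a nearby pair, and we use that rule. Since $\det(z_0-JD_0)>0$, the proposition is proved. ∎

To finish Theorem 1, take $m=\gamma=1$ and let $p$ be the indicator of $|\omega_1|<\tan(\pi/8)\,|\omega_2|$. Then

$$\alpha=\tfrac14,\qquad \beta_{1}=\tfrac14-\tfrac{\sqrt2}{2\pi},\qquad \beta_{2}=\tfrac14+\tfrac{\sqrt2}{2\pi},$$

so that $c=1.46530\ldots$ and $r>0.4397$. At $\sigma=0.83$, formula (2) gives $s(c)<0.4392$. Deleting a well-chosen quarter of the neurons thus yields $\det(I-JD/z_0)<0$. By scaling, the same holds for every larger $\sigma$ with a larger $z_0$.

Approximating $D/z_0$ by $\mathrm{diag}(S'(x_i))$, we find a point where $\det\Psi'(x)<0$. The Jacobian there has a positive eigenvalue. By Sard's theorem, some regular value $b$ near $\Psi(x)$ has a preimage of negative sign. The signs of the preimages sum to one, so there are at least three. ∎

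Near criticality, much less than a quarter of the network is needed, and the exact amount can be found. Define

$$\delta_*(\varepsilon)=\frac{8\sqrt6}{27}\,\frac{\varepsilon^{3/2}}{\log(1/\varepsilon)}.\tag{10}$$

**Theorem 2.** *Fix $\kappa\in(0,1)$. For every sufficiently small fixed $\varepsilon>0$ and $\sigma=1-\varepsilon$, the following hold w.h.p.*

*(a) $JD$ has spectral radius less than $1$ for every $D\in\mathcal D$ with $\mathrm{tr}(I-D)\le(1-\kappa)\delta_*$.*

*(b) One can delete at most $(1+\kappa)\delta_*n$ neurons so that the remaining coupling matrix has a real eigenvalue greater than $1$.*

*(c) For $S=\tanh$, the Jacobian is stable whenever $|x|^2\le(1-\kappa)\delta_*n$, and has a positive eigenvalue at some $x$ with $|x|^2\le(1+\kappa)\delta_*n$.*

In the proof, $o(1)$ and $\sim$ refer to $\varepsilon\to0$. We put $s_0=s(1)$. By (3), the constant in (10) is the one for which $\delta_*\log(1/\delta_*)\sim s_0$.

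For the examples, fix $\gamma$ and use the rule $p=\mathbf 1_{|\omega_2|>t}$, with $t$ chosen so that $\gamma\alpha=(1+\kappa/2)\delta_*$. Then $\beta_1=\alpha$ and $\beta_2\sim2\alpha\log(1/\alpha)$. Hence $r\sim(1+\kappa/2)s_0$. Also $c=1+O(\varepsilon^{3/2})$, so $s(c)\sim s_0$ and (6) holds. Taking $\gamma=1$ proves (b).

For $S=\tanh$, the matrix $I-\gamma P_B$ with $\gamma<1$ is realized by $x_i=\operatorname{artanh}\sqrt\gamma$ on $B$ and $x_i=0$ elsewhere. Then $|x|^2=(1+O(\gamma))\gamma|B|$, and a small fixed $\gamma$ proves the second half of (c). The first half follows from (a), because $1-\tanh'(x)\le x^2$.

For (a) we need a union bound that keeps the sharp constant.

**Lemma 2.** *Let $A$ be a deterministic Hermitian $n\times n$ matrix and $O$ a Haar orthogonal matrix. Let $k/n\to\delta$, with $\delta>0$ small, and $\ell=\delta\log(1/\delta)$. Then w.h.p., uniformly in $A$, every $k\times k$ principal submatrix of $O^TAO$ has norm at most*

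$$(1+o(1))\Big(|\mathrm{tr}A|+2\sqrt{\ell\,\mathrm{tr}A^2}+2\ell\|A\|\Big),$$

*where $o(1)$ depends only on $\delta$ and vanishes with it.*

Any $k$ columns of $O$ have the law of $\Gamma(\Gamma^T\Gamma)^{-1/2}$, with $\Gamma$ a standard Gaussian $n\times k$ matrix. Up to a phase, a unit vector $w\in\mathbb C^k$ has orthogonal real and imaginary parts. Then $\Gamma w=Tg$, with $g$ standard Gaussian in $\mathbb R^{2n}$ and $T=(\cos\theta\,I,\ \mathrm i\sin\theta\,I)$. Since $TT^*=I$, the real symmetric matrix $\mathrm{Re}(T^*AT)$ has the same trace as $A$, and no larger operator or Frobenius norm. The tail bound for Gaussian quadratic forms [14] gives

$$|w^*\Gamma^TA\Gamma w|\le|\mathrm{Tr}A|+2\sqrt{t\,\mathrm{Tr}A^2}+2t\|A\|$$

except with probability $2e^{-t}$. The least singular value of $\Gamma$ is at least $\sqrt n-\sqrt k-\sqrt{2t}$ except with probability $e^{-t}$ [18].

Take $\eta=1/\log(1/\delta)$. An $\eta$-net of the unit sphere of $\mathbb C^k$ with at most $(3/\eta)^{2k}$ points controls the norm of a Hermitian matrix up to a factor $(1-2\eta)^{-1}$. Choose

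$$t=k\big[\log(en/k)+2\log(3/\eta)+1\big]=(1+o(1))\,n\ell .$$

A union bound over the net and the $\binom nk$ subsets leaves a failure probability of at most $3e^{-k}$. ∎

Now let $\delta=(1-\kappa)\delta_*$ and $k=\lceil\delta n\rceil$, so that $\ell\sim(1-\kappa)s_0$. Fix $z$ on the unit circle and set

$$R=(z-J)^{-1}J,\qquad H=-\tfrac12(R+R^*).$$

By (i) and Lemma 1, $\mathrm{tr}H\to0$ and $\mathrm{tr}H^2\le\mathrm{tr}R^*R\to\sigma^2/(1-\sigma^2)<1/\varepsilon$.

The norm of $R$ is about $1/s_0$, but the sharp constant requires a bound on $H$ that is half of this. By (ii), the least singular value of $(1+s_0)z-J$ exceeds $s_0$ w.h.p. For $y=(z-J)x$ this reads $|y+s_0zx|\ge s_0|x|$, that is, $|y|^2+2s_0\,\mathrm{Re}\langle y,zx\rangle\ge0$. Since $Ry=zx-y$, we conclude that

$$H\le\Big(1+\frac1{2s_0}\Big)I.\tag{11}$$

Put $L=\varepsilon^{-5/4}$, $H_1=H\mathbf 1_{H>L}$ and $H_2=H\mathbf 1_{|H|\le L}$, so that $H\le H_1+H_2$. The bounds on $\mathrm{tr}H$ and $\mathrm{tr}H^2$ give $|\mathrm{tr}H_i|\le2\varepsilon^{1/4}$ and $\mathrm{tr}H_i^2\le1/\varepsilon$ w.h.p. Lemma 2 applies to both matrices, after replacing $J$ by $O^TJO$ and conditioning on $J$. Let $E\in\mathcal D$ with $\mathrm{Tr}E\le k$.

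Since $H_1\ge0$, the norm $\|E^{1/2}H_1E^{1/2}\|=\|H_1^{1/2}EH_1^{1/2}\|$ is convex in $E$. It is therefore maximal at a coordinate projection of rank at most $k$. By Lemma 2 and (11), it is at most

$$(1+o(1))\big(O(\varepsilon^{1/4})+\ell/s_0\big)=1-\kappa+o(1).$$

For $H_2$, let $w$ be a unit vector and $y=E^{1/2}w$. Then $|y|\le1$ and $\sum_i|y_i|\le\sqrt k$. Cut $y$ into blocks of $k$ coordinates in decreasing order of modulus, as is usual in sparse recovery [19]. The Euclidean norms of the blocks sum to at most $2$. So $|\langle y,H_2y\rangle|$ is at most four times the largest norm of a $2k\times2k$ principal submatrix of $H_2$. By Lemma 2 this is $O(\varepsilon^{1/4})$.

Altogether, w.h.p. $E^{1/2}HE^{1/2}\le(1-\kappa/2)I$ for all such $E$. On the unit circle $\|(z-J)^{-1}\|\le2/s_0$ w.h.p., so $H$ is Lipschitz in $z$ with a constant independent of $n$. A finite net of values of $z$ therefore gives $E^{1/2}HE^{1/2}<I$ on the whole circle.

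If $J(I-E)$ had an eigenvalue $z$ on the circle, then $\det(I+RE)=0$. The matrix $E^{1/2}RE^{1/2}$ would have the eigenvalue $-1$, contradicting the last inequality. The spectrum of $J(I-tE)$ thus starts inside the disc at $t=0$ and cannot leave it for $t\le1$. This proves (a) and completes Theorem 2. ∎

We finally ask how many directions can be unstable at once. Let $M_n$ be the maximum, over $x\in\mathbb R^n$, of the number of eigenvalues of the Jacobian with positive real part, counted with multiplicity.

**Theorem 3.** *For each $\sigma<1$ there is a constant $C(\sigma)$ such that $M_n\le C(\sigma)$ w.h.p. For each $\kappa\in(0,1)$ and every sufficiently small fixed $\varepsilon=1-\sigma>0$, w.h.p.*

$$M_n\ge(1-\kappa)\frac{\log(1/\varepsilon)}{4\varepsilon}.$$

For the upper bound, take $N$ from Lemma 1 and a grid in $\mathcal D$ of mesh $1/(4N3^N)$. It has at most $C^n$ points. For each grid point $D'$, the set $\{J':\|J'\|\le3,\ \|(J'D')^N\|\le1/4\}$ has probability at least $1/2$. By (iii) with a large constant $t$, w.h.p. $J$ is within Frobenius distance $t$ of every one of these sets.

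For every $D\in\mathcal D$ we can then write $(JD)^N=Y_1+Y_2$ with $\|Y_1\|\le1/2$ and $\|Y_2\|_F\le N3^Nt$. Suppose $JD$ has $m$ eigenvalues of modulus at least $1$, and let $V$ be an orthonormal basis of the corresponding invariant subspace. Then

$$\sqrt m\le\|(JD)^NV\|_F\le\tfrac12\sqrt m+N3^Nt,$$

which bounds $m$.

For the lower bound, let $m=\lceil(1-\kappa)\log(1/\varepsilon)/(4\varepsilon)\rceil$ and $\gamma=1$. Use the rule $p=\mathbf 1_{Z>t}$, where $Z=\sum_{a\le m}(\omega_{2a}^2-\omega_{2a-1}^2)$ and $t$ is chosen so that $\alpha=2\varepsilon$. By symmetry, $\mathsf B$ has the required form. The variable $Z$ has variance $4m$, and $\log(1/\varepsilon)=o(m)$. The moderate deviation principle [20] thus gives $t\sim\sqrt{8m\log(1/\varepsilon)}$, and

$$r\ge\frac{\beta_2-\beta_1}{2}=\frac{\mathbb E[Z;Z>t]}{2m}\ge\frac{\varepsilon t}{m}\sim\sqrt{\frac{32}{1-\kappa}}\;\varepsilon^{3/2}.$$

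Each $\beta_i$ is the integral of a variable $\chi^2_m/m$ over an event of probability $2\varepsilon$. Deviations of this variable from $1$ by any fixed amount are exponentially unlikely in $m$, so $\beta_i\sim2\varepsilon$. Therefore $c-\sigma\sim3\varepsilon$ and, by (3), $s(c)\sim\sqrt{32}\,\varepsilon^{3/2}$. Condition (6) holds, and we conclude by approximating $I-P_B$ with $\mathrm{diag}(S'(x_i))$. ∎

The contraction argument of [2] therefore cannot be repaired for $0.83\le\sigma<1$. Near criticality, the stability of the Jacobians of the tanh network holds on a ball whose radius is given sharply by (10), and which shrinks to the origin at the transition. This does not contradict the uniqueness of the equilibrium at zero input, because our inputs and lesions are chosen with knowledge of $J$. It shows that uniqueness must have another cause than contraction, and that it does not extend to all inputs. Deleting a small fraction $\delta$ of the neurons at random lowers the spectral radius by the factor $\sqrt{1-\delta}$. By Theorem 2 and scaling, the worst deletion of at most that size *raises* it, by a relative amount asymptotic to $(27/32)^{1/3}(\delta\log(1/\delta))^{2/3}$.

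Several questions remain. We have not shown that the loss of uniqueness occurs at a single limiting value of $\sigma$, only that it occurs between $0.78$ and $0.83$. The bound $0.78$ concerns real eigenvalues, so oscillatory instabilities may appear earlier, though not below $1/\sqrt2$. We also do not know whether $\log(1/\varepsilon)/\varepsilon$ is the true order of $M_n$, nor how many equilibria these unstable directions can support under a well-chosen input.
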